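# One Utility, Every Budget: Sharp Domination Bounds for Valuation-Based Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to select training data is to rank the points once by a data value and keep the first $k$. Wang, Zeng, Jin and Jia showed that for each budget $k$ there is a submodular utility on which the Shapley ranking selects the worst $k$-subset. We show that this can happen at all budgets at once. For $n\ge7$, we construct one coverage utility on which the Shapley value, the Banzhaf value and the least core all select the unique worst subset at every budget $1\le k\le n-1$. We also determine exactly which semivalues can fail in this way.

We then measure how much other rankings can gain. For every valuation satisfying the linearity axiom, the domination numbers average at most $2$ over the budgets, and this is tight. For the best possible ranking, the fraction of subsets that it is guaranteed to dominate at every budget is $(\kappa+o(1))/n$. The constant $\kappa\in[2,3)$ is determined by an explicit boundary value problem. Averaged over budgets, the best guarantee is $\frac12+\Theta(\frac{\log n}{n})$.

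## 1 Introduction

The performance of a learned model depends on the data used to train it, so choosing that data is a central task of *Data Quality Management* (DQM). Data valuation offers a convenient procedure. Each point receives a score, such as its Shapley value [2, 3] or its least core payoff [4], and the resulting ranking serves every selection budget.

Wang, Zeng, Jin and Jia [1] studied this procedure through its *domination number* $d(n,k)$, the number of $k$-subsets that the selection is guaranteed to match or beat. Their main theorem says that the Shapley value has $d(n,k)=1$ for $n\ge4$, even on submodular utilities. They also showed that no ranking is optimal at all budgets, and they bounded $d(n,k)$ under a symmetry axiom.

Their bad utility depends on $k$, and at most other budgets it gives all subsets the same value. This leaves open whether the Shapley ranking must be reasonable at some budget, whether another valuation would rescue the same instance, and how good the best ranking can be.

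This paper answers these questions. Our main result, Theorem 4, exchanges the quantifiers in the theorem of [1]: a single utility defeats the Shapley value at every budget, for every $n\ge4$. For $n\ge7$, the utility has polynomially bounded integer weights, and it also defeats the Banzhaf value and the least core. Theorem 5 shows that the hypotheses are sharp in three respects. Theorem 3 gives the exact limit imposed by linearity alone. Theorems 1 and 2 give the asymptotic limits for arbitrary rankings.

## 2 Related Work

Table 1 compares our results with those of [1].

| Heuristic | Wang et al. [1] | This paper |
|---|---|---|
| Any ranking, weakest budget | not always optimal | best fraction is $(\kappa+o(1))/n$ |
| Any ranking, average budget | not considered | best fraction is $\frac12+\Theta(\frac{\log n}{n})$ |
| Under an axiom | symmetry: $d\le c\binom{\lceil n/c\rceil}{k}$, $c=\lfloor n/k\rfloor$ | linearity: $\sum_k(d(n,k)-1)\le n-1$ |
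| Shapley value | worst at one prescribed budget | worst at all budgets at once |
| Banzhaf value, least core | no result specific to them | worst at all budgets, on the same utility |

*Table 1: Worst-case results for ranking-based selection.*

**Data valuation for selection.** Wang et al. [7] used the null space of the Shapley map to show that Shapley values cannot decide which of two subsets is better when the utility is unrestricted. Our proof of Theorem 3 is also a null space argument. Chi et al. [8] studied utility averaged over budgets and proved a $(1-c)^2$ approximation for semivalues under curvature $c$. Tian et al. [9] proposed a selection method that exploits the structure of learning utilities. Brajovic et al. [10] exhibited a cluster-size bias and observed that optimal subsets need not be nested. Bai and Zhi [11] computed the loss of symmetric scores in a coverage model where top-$k$ selection coincides with random selection. None of these results gives a worst selection at all budgets or the optimal domination guarantees.

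**Domination analysis.** The framework is due to Glover and Punnen [12]. Instances on which a heuristic returns the unique worst solution are known for the traveling salesman problem [13].

**Cutsets and shadows.** We reduce Theorem 1 to a problem about families that meet every maximal chain of the Boolean lattice. Bajnok and Shahriari [14] characterized their level sizes by a recursion that they attribute essentially to Daykin. Lemma 3 below is that characterization. Haines and Shahriari [15] showed that the least possible level density tends to zero. (We cite [15] from memory, and no proof here uses it.) We know of no earlier determination of the asymptotics of this density.

The connection between shadows and Takagi-type functions is due to Frankl, Matsumoto, Ruzsa and Tokushige [16], and Lemma 4 is a version suited to our purpose. Obtaining Takagi's function by differentiating in a bias parameter goes back to Hata and Yamaguti [17]. The lower bound in Lemma 5 is a case of the biased edge-isoperimetric inequality; see [18].

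## 3 Formalism

Let $\mathcal D=[n]=\{1,\dots,n\}$. A *utility* is a function $U:2^{\mathcal D}\to\mathbb R$ with $U(\emptyset)=0$. Budgets range over $1\le k\le n-1$. We write $N_k=\binom nk$ and, for a vector $y$, $y(S)=\sum_{i\in S}y_i$.

**Coverage utilities.** For nonempty $E\subseteq\mathcal D$, let $c_E(S)=\mathbf 1[S\cap E\ne\emptyset]$. A *coverage utility* is a sum $\sum_Ew_Ec_E$ with all $w_E\ge0$. Such a utility is monotone and submodular. Its *order* is the largest $|E|$ with $w_E>0$. With integer weights and order three, it counts covered validation points, each of which can be covered by at most three training points.

**Semivalues.** A *semivalue* has the form
$$v_i(U)=\mathbb E\,[U(R\cup\{i\})-U(R)],$$
where $R\subseteq\mathcal D\setminus\{i\}$ is uniform given its size, and the distribution of $|R|$ is fixed. For $n\ge3$ and distinct $i,j,l$, define
$$\theta(v)=\Pr[j\notin R,\ l\in R]=\frac{\mathbb E\,[|R|(n-1-|R|)]}{(n-1)(n-2)}.$$
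The Shapley value has $\theta=1/6$, the Banzhaf value [5] has $\theta=1/4$, and every Beta Shapley value [6] has $\theta>0$. We have $\theta=0$ exactly for mixtures of the singleton score $U(\{i\})$ and the leave-one-out score.

**Least core.** The *least core* consists of the vectors $v$ with $v(\mathcal D)=U(\mathcal D)$ that minimize the largest excess $\max_S\,(U(S)-v(S))$.

## 4 Worst-Case Analysis

We begin with arbitrary rankings, then impose an axiom, and finally turn to specific valuations. All proofs are in the appendices. The first two definitions follow [1].

**Definition 1 (Linear heuristic).** A *linear heuristic* maps each utility to an ordering of $\mathcal D$. At budget $k$ it selects the set $S_k$ of the first $k$ points. A valuation defines such a heuristic by sorting scores in decreasing order, with ties broken by a fixed order.

**Definition 2 (Domination number).** For a $k$-set $S$, let
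$$\operatorname{rk}_U(S)=\#\{T:|T|=k,\ U(T)\le U(S)\},\qquad \pi_U(S)=\operatorname{rk}_U(S)/N_k .$$
The *domination number* of a heuristic is $d(n,k)=\min_U\operatorname{rk}_U(S_k)$.

The best guarantee that a linear heuristic $\mathcal M$ can give at all budgets is
$$\rho_n=\max_{\mathcal M}\ \min_{1\le k\le n-1}\ d(n,k)/N_k .$$
Theorem 1 of [1] says that $\rho_n<1$ for $n\ge3$.

To state the true asymptotics, let $0<t<1$ and $q=1-t$. Define $I(t,\cdot)$ as the unique bounded function on $[0,1]$ satisfying
$$I(t,qu)=u+q\,I(t,u),\qquad I(t,q+tu)=1-u+t\,I(t,u)\qquad(0\le u\le1),\tag{1}$$
and set $I(t,x)=0$ for $x\notin[0,1]$. At $t=1/2$, this is twice Takagi's function. A *$c$-solution* is a continuous function $x:[0,\frac12]\to[0,\infty)$ with
$$x(0)=0,\qquad x'(t)=c-I(t,x(t))\quad(0<t\le\tfrac12).$$

**Theorem 1.** *There is exactly one $\kappa>0$ for which some $\kappa$-solution has $x(1/2)=1/2$. It satisfies $2\le\kappa<3$, and*
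$$\lim_{n\to\infty}n\rho_n=\kappa .$$
*Moreover, for each $n$ there is one coverage utility on which every ordering has a budget $k$ with $\pi_U(S_k)\le\rho_n$.*

This theorem concerns the weakest budget. One might hope to do much better on average. A uniformly random ordering has expected average percentile at least $1/2$, and full knowledge of the utility adds little in the worst case.

**Theorem 2.** *Let $n\ge2$ and $H=\sum_{k=1}^{n-1}1/k$. Then*
$$\frac12+\frac{H}{8(n-1)}\ \le\ \min_U\ \max_{\text{orderings}}\ \frac1{n-1}\sum_{k=1}^{n-1}\pi_U(S_k)\ \le\ \frac12+\frac{2H}{n-1}.$$
*The minimum is attained by a coverage utility.*

Theorem 1 still allows exponentially large domination numbers at middle budgets. The following axiom, which every semivalue satisfies, rules this out.

**Definition 3 (Linearity axiom).** A valuation satisfies the *linearity axiom* if each score $v_i(U)$ is a linear functional of $U$.

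**Theorem 3.** *Suppose a deterministic procedure adaptively evaluates at most $m$ linear functionals of $U$, and then outputs a $k$-set $S_k$ for every budget $k$. There is a coverage utility with*
$$\sum_{k=1}^{n-1}\big(\operatorname{rk}_U(S_k)-1\big)\le m .$$
*Conversely, for any integers $1\le d_k\le N_k$ with $\sum_k(d_k-1)\le m$, some such procedure guarantees $\operatorname{rk}_U(S_k)\ge d_k$ for all $k$.*

*In particular, every valuation satisfying the linearity axiom has $\sum_{k=1}^{n-1}(d(n,k)-1)\le n-1$. The singleton score attains equality.*

For the standard valuations, even this small allowance disappears. We say that a valuation *fails completely* on $U$ if $\operatorname{rk}_U(S_k)=1$ for all $1\le k\le n-1$.

**Theorem 4 (Main theorem).** *Let $n\ge7$ and $0<\delta\le1$. There is an explicit coverage utility $U$ of order three, with integer weights of total $O(n^7/\delta)$, such that:*

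1. *For every $1\le k\le n-1$, the set $[k]$ has strictly smaller utility than every other $k$-set.*
2. *Every semivalue with $\theta(v)\ge\delta$ satisfies $v_1(U)>\dots>v_n(U)$.*
3. *The least core is a single vector, and its coordinates are strictly decreasing.*

*Hence all these valuations fail completely on $U$, regardless of tie-breaking. The Shapley value also fails completely on a coverage utility of order three when $n=4,5,6$.*

The construction places the points on a cycle. Let $r(S)$ be the number of maximal arcs in $S$, and let $y_i=n+1-i$. Up to a term depending only on $|S|$, the utility is
$$L\,(r(S)-1)\,y(S)-y(S).$$
The first term rewards early points in scattered subsets, and it determines the scores. It vanishes on the prefixes that those scores select, and there the second term penalizes early points.

**Theorem 5 (Sharpness).**

1. *The Shapley value never fails completely when $n=3$.*
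2. *The Shapley value never fails completely on a coverage utility of order at most two.*
3. *A semivalue with $\theta=0$ never fails completely. Nevertheless, for $n\ge7$, one coverage utility of order at most three makes every semivalue select the unique worst set at all budgets $2\le k\le n-2$.*

Thus, for $n\ge7$, a semivalue can fail completely if and only if it is not a mixture of the singleton and leave-one-out scores.

## 5 Limitations

**Ordinal, worst-case guarantees.** Domination counts how many subsets are better than the selection, and says nothing about the size of the loss. Our utilities have a large component that depends only on $|S|$. We make no claim about how often such utilities arise in practice.

**The constant.** Theorem 1 characterizes $\kappa$ exactly, but we have no closed form for it. We have not optimized the numerical bounds $2\le\kappa<3$.

## 6 Conclusion

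The worst-case failure found in [1] can occur at every budget and for the standard valuations simultaneously. Linearity alone limits the average domination number to two. Arbitrary rankings can guarantee exponentially more at middle budgets, but their worst-case average percentile approaches that of random selection.

## A Proof of Theorem 1

We first reduce the problem to a recursion for cutsets. We then show that the recursion converges to the differential equation, and prove a comparison principle that identifies the limit.

### A.1 Reduction to cutsets

Write $\chi_i=\mathbf 1[i\in S]$. The *degree* of a set function is its degree as a multilinear polynomial in the $\chi_i$.

**Lemma 1.** *Let $f(\emptyset)=0$ and $\deg f\le p$. Then $f=\sum_{1\le|E|\le p}w_Ec_E$, where each $|w_E|$ is at most the sum of the absolute values of the coefficients of $f$. Integer coefficients give integer weights. Consequently, $\sum_{1\le|E|\le p}c_E+\varepsilon f$ is a coverage utility for small $\varepsilon>0$, and it orders the sets of each size exactly as $f$ does.*

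*Proof.* Inclusion–exclusion gives $\prod_{i\in A}\chi_i=\sum_{\emptyset\ne E\subseteq A}(-1)^{|E|+1}c_E$ for nonempty $A$. Also, $\sum_{1\le|E|\le p}c_E(S)$ depends only on $|S|$. ∎

Orderings of $\mathcal D$ correspond to maximal chains in $2^{\mathcal D}$. A *cutset* is a family $\mathcal B$ of nonempty proper subsets that meets every maximal chain. Let $\mathcal B_k$ denote its members of size $k$.

**Lemma 2.** *We have $\rho_n=\min_{\mathcal B}\max_k|\mathcal B_k|/N_k\ge1/(n-1)$, where $\mathcal B$ ranges over cutsets. The last assertion of Theorem 1 holds.*

*Proof.* Let $\alpha$ be the minimum, attained by $\mathcal B$. Apply Lemma 1 to $f=-\mathbf 1_{\mathcal B}$. On the resulting coverage utility, every ordering has a prefix in some $\mathcal B_k$, and that prefix has percentile $|\mathcal B_k|/N_k\le\alpha$.

Conversely, fix any $U$. Fewer than $\alpha N_k$ of the $k$-sets have $\pi_U<\alpha$, since the best of them has rank at least their number. These sets therefore do not form a cutset, so some ordering avoids all of them. Hence $\rho_n=\alpha$.

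Finally, the union bound for a random maximal chain gives $\sum_k|\mathcal B_k|/N_k\ge1$. ∎

For sets of any sizes, write $S\prec T$ if the least element of $S\triangle T$ lies in $T$. This is the colexicographic order with the labels reversed. Complementation reverses it. For a family $\mathcal A$ of $j$-sets, let $\mathcal A^+$ consist of the $(j+1)$-sets all of whose $j$-subsets lie in $\mathcal A$.

The Kruskal–Katona theorem [19, Ch. 7] says that an initial segment of a level has the smallest lower shadow among families of its size, and that this shadow is an initial segment. It follows that, for $|\mathcal A|=m$, the size of $\mathcal A^+$ is largest when $\mathcal A$ is an initial segment. In that case $\mathcal A^+$ is also an initial segment. Denote its size by $m^+$, with the level understood.

For $0\le\alpha\le1$, define
$$b_j=\lfloor\alpha N_j\rfloor,\qquad m_0=0,\qquad m_{j+1}=\min\{N_{j+1},\ m_j^++b_{j+1}\}.$$

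**Lemma 3** (see [14, Theorem 6]). *Let $h=\lfloor n/2\rfloor$. Then $\rho_n\le\alpha$ if and only if*
$$m_{h-1}^++b_h+m_{n-h-1}^+\ge N_h.\tag{2}$$

*Proof.* Let $|\mathcal B_j|\le b_j$ for all $j$. Put $\mathcal A_0=\emptyset$ and $\mathcal A_{j+1}=\mathcal A_j^+\cup\mathcal B_{j+1}$. Then $\mathcal A_j$ consists of the $j$-sets that cannot be reached from $\emptyset$ by adding one point at a time while avoiding $\mathcal B$. Induction gives $|\mathcal A_j|\le m_j$. Define $\overline{\mathcal A}_j$ in the same way from the complements of the members of $\mathcal B$.

The family $\mathcal B$ is a cutset exactly when level $h$ is covered by three families: $\mathcal A_{h-1}^+$, $\mathcal B_h$, and the complements of the members of $\overline{\mathcal A}_{n-h-1}^{\,+}$. This implies (2).

Conversely, choose the levels of $\mathcal B$ below $h$ so that each $\mathcal A_j$ is the initial segment of size $m_j$. Choose the levels above $h$ to do the same for $\overline{\mathcal A}_j$. The first and third families are then an initial and a final segment of level $h$. Under (2), $\mathcal B_h$ can fill the gap between them. ∎

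### A.2 The limit of the recursion

The right sides of (1) define an operator $\mathcal T$ on bounded functions, using the first formula on $[0,q]$ and the second on $(q,1]$. It preserves order and contracts the supremum norm by the factor $\max(t,q)$.

For functions vanishing at $0$ and $1$, both formulas give the value $1$ at $x=q$. Thus $\mathcal T$ preserves the class of continuous nonnegative functions on $[\delta,1-\delta]\times[0,1]$ that vanish at $x=0,1$. It follows that $I$ is well defined, nonnegative, and continuous on $(0,1)\times\mathbb R$. It is also bounded when $t$ is restricted to a compact interval.

Let $\Delta_j=m_j/N_j-m_j^+/N_{j+1}$. Throughout, $R_0\subset R_1\subset\dots\subset R_n$ is a uniformly random maximal chain.

**Lemma 4.** *We have $\Delta_j\ge0$. For fixed $0<\delta\le1/3$,*
$$n\Delta_j=I(j/n,\ m_j/N_j)+o(1),$$
*uniformly in $\alpha$ and in $\delta n\le j\le n/2$.*

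*Proof.* If $m_j=N_j$, then $\Delta_j=0=I(j/n,1)$. Otherwise the initial segment of size $m_j$ is $\mathcal A=\{S:|S|=j,\ S\prec a\}$ for some $j$-set $a$.

We claim that $\mathcal A^+=\{T:|T|=j+1,\ T\prec a\}$. If $T\prec a$, then all subsets of $T$ precede $a$. Conversely, suppose $S=T\setminus\{\max T\}$ precedes $a$, with first difference at $i$. Since $|S|=|a|$, the set $S$ has an element beyond $i$. Thus $\max T>i$, and $T\prec a$. This proves the claim, and so
$$\Delta_j=\Pr[R_j\prec a]-\Pr[R_{j+1}\prec a]\ge0 .$$

For $i\in a$, let $s_i=|a\cap[i-1]|$. Let $P_j(i)$ be the probability that $R_j$ agrees with $a$ on $[i-1]$ and omits $i$. In falling factorials,
$$\Pr[R_j\prec a]=\sum_{i\in a}P_j(i),\qquad P_j(i)=\frac{(j)_{s_i}(n-j)_{i-s_i}}{(n)_i}.$$
Put $t=j/n$. For fixed $i$ and $s_i$, $P_j(i)$ is a polynomial in $t$ whose coefficients converge to those of $t^{s_i}(1-t)^{i-s_i}$. Hence $P_j(i)$ and $n(P_{j+1}(i)-P_j(i))$ converge uniformly to this polynomial and its derivative.

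We next bound the tails uniformly. Take $n\ge6$, and reveal the membership indicators of $R_j$ or $R_{j+1}$ one at a time. While at most $\delta n/2$ have been revealed, either value of the next one has conditional probability at most $\lambda=(1-\delta)/(1-\delta/2)<1$. Therefore
$$P_j(i),\ P_{j+1}(i)\le\lambda^{\min(i,\delta n/2)}\le\gamma^i,\qquad\gamma=\lambda^{\delta/2}.$$
The two events differ only if the point added at step $j+1$ lies in $[i]$. This has probability at most $i/(n-j)$ given $R_j$, and at most $i/(j+1)$ given $R_{j+1}$. Hence
$$n|P_{j+1}(i)-P_j(i)|\le i\gamma^i/\delta .$$
The limiting terms and their derivatives are at most $i(1-\delta)^{i-1}$ in absolute value. Summing over $i$, we obtain, uniformly in $a$,
$$m_j/N_j=\Phi_a(t)+o(1),\qquad n\Delta_j=-\Phi_a'(t)+o(1),\qquad \Phi_a(t)=\sum_{i\in a}t^{s_i}(1-t)^{i-s_i}.$$

View $a$ as a binary string. Then $\Phi_{0a}=q\Phi_a$ and $\Phi_{1a}=q+t\Phi_a$, and the empty string has $\Phi=0$. Differentiating and using (1), induction on the length gives $-\Phi_a'(t)=I(t,\Phi_a(t))$. Uniform continuity of $I$ on $[\delta,\frac12]\times[0,1]$ completes the proof. ∎

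### A.3 A comparison principle

Let $\eta(x)=x\ln(1/x)$, with $\eta(0)=0$.

**Lemma 5.** *For $0<t\le1/2$ and $0\le x\le1$,*
$$\frac{\eta(x)}{\eta(1-t)}\le I(t,x)\le\frac{\eta(x)}{\eta(1-t)}+\frac56x .$$

*Proof.* Put $\ell=\eta(q)$ and $J=\eta/\ell$. Concavity gives $\ell\ge t\ln2$. Direct substitution gives $\mathcal TJ(qu)=J(qu)$ and
$$g(u):=\mathcal TJ(q+tu)-J(q+tu)=1-u+\frac{t\eta(u)-\eta(q+tu)}{\ell}.$$
We have $g(0)=g(1)=0$ and $g''(u)=-tq/(\ell u(q+tu))<0$. So $g\ge0$ and $\mathcal TJ\ge J$. Iterating $\mathcal T$ gives $I\ge J$.

At the maximizer of $g$, put $w=q+tu$. The equation $g'(u)=0$ reads $u=\beta w$, where $\beta=e^{-\ell/t}\le1/2$. Thus $w=q/(1-t\beta)$, and
$$\max g=1+\frac{q\ln w}{\ell}=\frac q\ell\ln\frac1{1-t\beta}\le q\,\frac{2t\ln(4/3)}{t\ln2}<\frac56q .$$
Here we used $-\ln(1-t/2)\le2t\ln(4/3)$, which follows from convexity.

For $\bar J(x)=J(x)+5x/6$, the difference $\mathcal T\bar J-\bar J$ is $0$ on the first branch and $g(u)-5q/6<0$ on the second. Iterating gives $I\le\bar J$. ∎

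**Lemma 6.** *Let $x,z\ge0$ be continuous on $[0,\frac12]$, differentiable on $(0,\frac12]$, and zero at $0$. Suppose that, for constants $c_1<c_2$,*
$$x'+I(t,x)\le c_1,\qquad z'+I(t,z)\ge c_2 .$$
*Then $x<z$ on $(0,\frac12]$.*

*Proof.* At every zero of $x-z$ in $(0,\frac12]$, its derivative is negative. So if $x(t_0)\ge z(t_0)$ for some $t_0>0$, then $x>z$ throughout $(0,t_0)$.

For small $t$, both functions lie in $[0,1/e]$, where $\eta$ is increasing. Lemma 5 then gives
$$(x-z)'\le c_1-c_2+\tfrac56z<0$$
for all sufficiently small $t$. This is impossible for a function that is zero at $0$ and positive on $(0,t_0)$. ∎

We will use two test functions, both equal to $1/2$ at $t=1/2$.

For $z_1(t)=t$, the function $\eta(t)-\eta(1-t)$ is concave on $[0,\frac12]$ and vanishes at both ends. Lemma 5 therefore gives
$$z_1'+I(t,z_1)\ge2.\tag{3}$$

For $z_2=s^3/2$ with $s=\sqrt{2t}$, use Lemma 5, $\ell\ge t\ln2$ and $3/\ln2<13/3$ to get
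$$z_2'+I(t,z_2)\le\psi(s):=\tfrac52s+\tfrac5{12}s^3+\tfrac{13}3\eta(s)<2.995.\tag{4}$$
To check the last inequality, note that $\psi$ is concave on $(0,1]$, with $\psi'(3/4)>0$, $-0.07<\psi'(4/5)<0$ and $\psi(4/5)<2.988$. Its maximum is therefore less than $2.988+0.07/20$.

### A.4 Completing the proof

**Lemma 7.** *Suppose $n\alpha_n\to c>0$ along a sequence of values of $n$. If $\rho_n\le\alpha_n$ along the sequence, some $c$-solution has $x(1/2)\ge1/2$. If $\rho_n>\alpha_n$ along the sequence, some $c$-solution has $x(1/2)\le1/2$.*

*Proof.* Take $\alpha=\alpha_n$. Define $\xi_0=0$ and
$$\xi_{j+1}=\xi_j-\Delta_j+b_{j+1}/N_{j+1}.$$
By induction, $m_j/N_j=\min(1,\xi_j)$ and $0\le\xi_j\le j\alpha_n$. For $\delta n\le j\le n/2$, the rounding error $1/N_{j+1}$ is $o(1/n)$. Since $I(t,x)=0$ for $x\ge1$, Lemma 4 gives, uniformly in this range,
$$n(\xi_{j+1}-\xi_j)=c-I(j/n,\xi_j)+o(1).\tag{5}$$

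Interpolate the points $(j/n,\xi_j)$ linearly. The resulting functions are $O(t)$ near $0$ and uniformly Lipschitz on each $[\delta,\frac12]$. By Arzelà–Ascoli, a subsequence converges uniformly on $[0,\frac12]$ to some $x\ge0$ with $x(0)=0$. Summing (5) gives the integral form of the differential equation on each $[\delta,\frac12]$. So $x$ is a $c$-solution.

The left side of (2), divided by $N_h$, converges to $2\min(1,x(1/2))$. Lemma 3 now gives both assertions. ∎

By (4) and Lemma 6, every $3$-solution has $x(1/2)>1/2$. Lemma 7 then shows that $\rho_n\le3/n$ for all large $n$. Together with Lemma 2, this shows that $n\rho_n$ eventually lies in $[1,3]$.

Let $c$ be a limit point of $n\rho_n$. Apply Lemma 7 with $\alpha_n=\rho_n$ and with $\alpha_n=\rho_n-n^{-2}$. This gives $c$-solutions $x^+$ and $x^-$ with
$$x^-(1/2)\le1/2\le x^+(1/2).$$
If $c_1<c_2$ were two limit points, then $x^+$ for $c_1$ and $x^-$ for $c_2$ would contradict Lemma 6. So $n\rho_n$ converges. Call the limit $\kappa$.

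If neither $x^+$ nor $x^-$ ends at $1/2$, use Peano's existence theorem to solve the equation backward from $(\frac12,\frac12)$. If this solution meets $x^+$ or $x^-$, continue along the one it meets first. Otherwise it stays between them and tends to $0$ as $t\to0$. In either case we obtain a $\kappa$-solution ending at $1/2$.

Lemma 6 shows that no other constant has such a solution. Comparing this solution with (3) and (4) gives $2\le\kappa\le2.995$. ∎

## B Proof of Theorem 2

By Lemma 1, restricting to coverage utilities does not change the minimum.

**Lower bound.** Breaking ties among utility values can only lower ranks, so assume that there are no ties within a level. Let $R_k'$ be the $k$-set other than $R_k$ that lies between $R_{k-1}$ and $R_{k+1}$. Then $(R_k,R_k')$ is a uniformly random directed edge of the Johnson graph on the $k$-sets.

This graph has degree $k(n-k)$, and its least positive Laplacian eigenvalue is $n$ [20, §9.1]. So a family of density $p$ contains exactly one of $R_k,R_k'$ with probability at least $2np(1-p)/(k(n-k))$. Apply this to the $r$ worst $k$-sets and sum over $r$. With $N=N_k\ge2$,
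$$\mathbb E\,|\pi_U(R_k)-\pi_U(R_k')|\ge\frac{2n}{k(n-k)}\cdot\frac{N^2-1}{6N^2}\ge\frac14\Big(\frac1k+\frac1{n-k}\Big).$$

Replacing $R_k$ by the better of $R_k$ and $R_k'$ raises its expected percentile by half of the left side. These gains sum to at least $H/4$ over all $k$, so one parity class of budgets contributes at least $H/8$. Making all replacements in that class leaves a maximal chain. Since $\mathbb E\,\pi_U(R_k)\ge1/2$, some chain has total percentile at least $(n-1)/2+H/8$.

**Upper bound.** We first show that, for every $k$-set $a$,
$$\Pr[R_k\prec a]-\Pr[R_{k+1}\prec a]\le\frac1{k+1}+\frac1{n-k}.\tag{6}$$
Let the added point be the $(r+1)$-st smallest nonmember of $R_k$. Then $r$ is uniform on $\{0,\dots,n-k-1\}$ and independent of $R_k$.

If $R_k\prec a$ but $R_{k+1}\not\prec a$, the added point comes no later than the first difference between $R_k$ and $a$. So the first $r$ nonmembers of $R_k$ are those of $a$. Let $i\ge r$ be the position of the last of these, with $i=0$ if $r=0$. The number of $k$-sets with these first $r$ nonmembers is $\binom{n-i}{n-k-r}\le\binom{n-r}{k}$. Hence the left side of (6) is at most
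$$\frac1{(n-k)N_k}\sum_r\binom{n-r}k\le\frac{\binom{n+1}{k+1}}{(n-k)N_k}=\frac1{k+1}+\frac1{n-k}.$$

Now let $U$ increase with $\prec$ on odd levels and decrease with $\prec$ on even levels. Fix any maximal chain and put $\lambda_k=\Pr[R_k\prec S_k]$. Then $\pi_U(S_k)$ equals $\lambda_k+1/N_k$ for odd $k$ and $1-\lambda_k$ for even $k$. Since $S_k\prec S_{k+1}$, inequality (6) gives, for odd $k\le n-2$,
$$\pi_U(S_k)+\pi_U(S_{k+1})\le1+\frac1n+\frac1{k+1}+\frac1{n-k}.$$
At most one budget is unpaired, and it contributes at most $1$. The total is at most $n/2+1/2+2(H-1)\le(n-1)/2+2H$. ∎

## C Proof of Theorem 3

Run the procedure on $U_0=\sum_{E\ne\emptyset}c_E$. Let $\Lambda$ be the vector of functionals that it evaluates, and let $S_1,\dots,S_{n-1}$ be its output. Let $\mathcal F$ consist of all other nonempty proper subsets. For $T\in\mathcal F$, let $\mathbf e_T$ be the set function equal to $1$ at $T$ and $0$ elsewhere.

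Choose $\mathcal G\subseteq\mathcal F$ so that the vectors $\Lambda(\mathbf e_T)$ with $T\in\mathcal G$ form a basis for the span of $\{\Lambda(\mathbf e_T):T\in\mathcal F\}$. Then $|\mathcal G|\le m$. Define $f$ to be $1$ on $\mathcal F\setminus\mathcal G$ and $0$ outside $\mathcal F$. By the basis property, we can choose its values on $\mathcal G$ so that $\Lambda(f)=0$.

For small $\varepsilon>0$, Lemma 1 shows that $U=U_0+\varepsilon f$ is a coverage utility. By induction over its queries, the procedure receives the same answers on $U$ as on $U_0$, so it returns the same sets. Every $k$-set in $\mathcal F\setminus\mathcal G$ is strictly better than $S_k$. Therefore $\sum_k(\operatorname{rk}_U(S_k)-1)\le|\mathcal G|\le m$.

For the converse, fix $d_k$ sets of each size $k$. Measuring $d_k-1$ utility differences identifies the best of them, which has rank at least $d_k$.

Under the linearity axiom, the ordering is determined by the $n-1$ functionals $v_i-v_n$, so we may take $m=n-1$. The singleton score has $d(n,1)=n$, and hence attains equality. ∎

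## D Proof of Theorem 4

The following identity lets us control all semivalues together.

**Lemma 8.** *Let $n\ge4$. Suppose $F$ has degree at most three and vanishes on all sets of size $0$, $1$ and $n-1$. Then every semivalue satisfies*
$$v_i(F)=C+\theta(v)\sum_{j\ne i}F(\{i,j\}),$$
*where $C$ does not depend on $i$.*

*Proof.* Write $F=\sum_{1\le|E|\le3}w_Ec_E$ with signed weights. Fix $i$, and let $W_p$ be the total weight of the $p$-sets containing $i$. Then
$$W_1=F(\mathcal D)-F(\mathcal D\setminus\{i\})=F(\mathcal D),\qquad W_1+W_2+W_3=F(\{i\})=0 .$$
Since $F$ vanishes on singletons,
$$\sum_{j\ne i}F(\{i,j\})=\sum_{j\ne i}\big(F(\{i,j\})-F(\{j\})\big)=\sum_{p=1}^3(n-p)W_p=2W_1+W_2 .$$

Let $a_p$ be the probability that $R$ misses $p-1$ specified points other than $i$. Then $a_2-a_3=\theta(v)$, and
$$v_i(F)=W_1+a_2W_2+a_3W_3=(1-a_3)W_1+\theta(v)W_2 .$$
The claim follows because $W_1$ does not depend on $i$. ∎

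**Construction.** Read indices modulo $n$, and put
$$r(S)=\sum_i\chi_i(1-\chi_{i+1}),\qquad y_i=n+1-i,\qquad F(S)=(r(S)-1)\,y(S).$$
On nonempty proper subsets, $r$ counts the maximal cyclic arcs. So $F\ge0$ on these sets, with equality exactly on single arcs. In particular, $F$ satisfies the hypotheses of Lemma 8.

Let $U_1$ be the coverage utility with weight $3n$ on every singleton and triple, and weight $3n+1$ on every pair. It depends only on $|S|$. Set
$$L=\lceil2/\delta\rceil,\qquad f(S)=LF(S)-y(S),\qquad U=KU_1+f .$$
Here $K=C_0Ln^3$, where $C_0$ is a sufficiently large absolute integer constant.

The coefficients of $f$ are integers with total absolute value $O(Ln^3)$. By Lemma 1, $U$ is a coverage utility of order three with integer weights. Their total is $O(Kn^4)=O(n^7/\delta)$.

**Part 1.** Among the $k$-sets, $[k]$ minimizes $F$ and uniquely maximizes $y(S)$. It therefore uniquely minimizes $U$.

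**Part 2.** We have $F(\{i,j\})=y_i+y_j$ if $i$ and $j$ are not adjacent on the cycle, and $F(\{i,j\})=0$ otherwise. Hence
$$\sum_{j\ne i}F(\{i,j\})=y(\mathcal D)+z_i,\qquad z_i=(n-4)y_i-y_{i-1}-y_{i+1}.\tag{7}$$
For our choice of $y$,
$$z_1=n(n-5),\qquad z_i=(n-6)(n+1-i)\quad(2\le i\le n-1),\qquad z_n=-6 .$$
Since $n\ge7$, we have $z_i-z_{i+1}\ge1$ for all $i<n$.

A semivalue gives equal scores on $U_1$, and gives score $y_i$ on the function $S\mapsto y(S)$. By Lemma 8,
$$v_i(U)-v_{i+1}(U)=L\theta(v)(z_i-z_{i+1})-1\ge1 .$$

**Part 3.** We first find the subset size that determines the least core. For $|S|=k$, counting the pairs and triples that meet $S$ gives
$$G(k):=U_1(S)-\frac knU_1(\mathcal D)=\frac n2\,k(n-k)\Big(2n+\frac1n-k\Big).$$
We have $G(2)>G(1)>G(0)=G(n)=0$, and $G(k)<G(n-k)$ for $n/2<k<n$. For even $n\ge8$,
$$G(\tfrac n2-1)-G(\tfrac n2)=\frac n2\Big(\frac{n^2}4-\frac{3n}2-1-\frac1n\Big)>0 .$$
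So every integer maximizer of $G$ on $[0,n]$ lies in $[2,n/2)$.

The function $G$ is strictly log-concave on $(0,n)$, so two maximizers would be consecutive integers $k$ and $k+1$. Now $2G(k)$ is an integer congruent to $-k^2$ modulo $n$. A tie would force $n\mid2k+1$, whereas $0<2k+1<n$. Thus there is a unique maximizer $m$. It satisfies $2\le m<n/2$, and $G(m)\ge G(k)+1/2$ for every other $k$.

Let $\mu=L(m-1)-1\ge1$. Define $v_i^*=\mu y_i+b$, with $b$ chosen so that $v^*(\mathcal D)=U(\mathcal D)$. The excess of a set $S$ is
$$U(S)-v^*(S)=KG(|S|)+\Big[f(S)-\mu y(S)-\frac{|S|}n\big(f(\mathcal D)-\mu y(\mathcal D)\big)\Big].$$
The bracket is $O(Ln^3)$ and does not depend on $K$. For large $C_0$, the largest excess is therefore attained only at size $m$.

For $|S|=m$, we have
$$f(S)-\mu y(S)=L(r(S)-m)\,y(S)\le0 .$$
Equality holds exactly on the family $\mathcal I$ of $m$-sets with no two cyclically adjacent points. So $\mathcal I$ is the family of sets with largest excess under $v^*$.

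Suppose $v(\mathcal D)=U(\mathcal D)$ and the largest excess under $v$ is at most that under $v^*$. Put $u=v-v^*$. Then $u(\mathcal D)=0$, and $u(S)\ge0$ for every $S\in\mathcal I$. The family $\mathcal I$ is invariant under rotation, and the sum of $u$ over the $n$ rotations of any member is $m\,u(\mathcal D)=0$. Hence $u(S)=0$ for all $S\in\mathcal I$.

Since $2m<n$, both $\{1,4,6,\dots,2m\}$ and $\{2,4,6,\dots,2m\}$ lie in $\mathcal I$. So $u_1=u_2$. By rotation, all coordinates of $u$ are equal, and thus $u=0$. The least core is therefore $\{v^*\}$, whose coordinates are strictly decreasing.

**The Shapley value for $n=4,5,6$.** It suffices to find $\tilde F$ of degree at most three that is nonnegative on proper subsets, vanishes on $\emptyset,[1],\dots,[n-1]$, and has strictly decreasing Shapley values. We then apply Lemma 1 to $L\tilde F(S)-y(S)$ with $L$ large.

For $n=5,6$, take $\tilde F(S)=(r(S)-1)\tilde y(S)$ with $\tilde y$ as in the table. Formula (7) holds for any weight vector. It gives the listed values of $z$, and Lemma 8 applies.

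| $n$ | $\tilde y$ | $z$ |
|---|---|---|
| 5 | $(8,9,5,1,2)$ | $(-3,-4,-5,-6,-7)$ |
| 6 | $(13,12,9,5,2,1)$ | $(13,2,1,-1,-2,-13)$ |

For $n=4$, put $\tilde F(\{2\})=2$, $\tilde F(\{1,3\})=3$ and $\tilde F(\{1,4\})=2$. Let $\tilde F$ vanish on all other proper subsets, and choose $\tilde F(\mathcal D)$ to cancel the degree-four coefficient. The Shapley formula gives
$$6v_i(\tilde F)=C+2\tilde F(\{i\})+\sum_{j\ne i}\tilde F(\{i,j\}),$$
with $C$ independent of $i$. The four values are $C+5$, $C+4$, $C+3$ and $C+2$. ∎

## E Proof of Theorem 5

For the three impossibility statements, suppose that the valuation fails completely. Relabel the points so that its ordering is $1,\dots,n$. Then $v_1\ge v_n$, while
$$U(\{1\})<U(\{n\}),\qquad U(\mathcal D\setminus\{n\})<U(\mathcal D\setminus\{1\}).$$
It follows that every mixture
$$p\,U(\{i\})+(1-p)\big(U(\mathcal D)-U(\mathcal D\setminus\{i\})\big),\qquad 0\le p\le1,\tag{8}$$
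is strictly smaller at $i=1$ than at $i=n$. In each case we show that $v_1-v_n$ equals the corresponding difference of (8), which is a contradiction.

1. For $n=3$, the Shapley formula gives
$$v_1-v_3=\tfrac12\big(U(\{1\})-U(\{3\})\big)+\tfrac12\big(U(\{1,2\})-U(\{2,3\})\big).$$
This is the difference of (8) with $p=1/2$.
2. On $c_E$ with $|E|\le2$, both the Shapley value and (8) with $p=1/2$ equal $\mathbf 1[i\in E]/|E|$. By linearity, they agree on every coverage utility of order at most two.
3. A semivalue with $\theta=0$ is itself of the form (8).

For the remaining assertion, let $n\ge7$, keep $F$, $y$ and $z$ from Appendix D, and set
$$P=\chi_1(1-\chi_n)(\chi_2-\chi_{n-1}),\qquad Q=2F-P .$$
Among the $k$-sets with $2\le k\le n-2$, the function $Q$ equals $-1$ at $[k]$, equals $0$ on the other arcs, and is positive elsewhere.

The function $Q$ has degree at most three and vanishes on sets of size $0$, $1$ and $n-1$. Lemma 8 gives
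$$v_i(Q)=C+\theta(v)\big(2z_i-\mathbf 1[i=2]+\mathbf 1[i=n-1]\big),$$
which is nonincreasing in $i$ for every semivalue.

Now take $f(S)=(y(\mathcal D)+1)\,Q(S)+y(S)$. Every semivalue of $f$ is strictly decreasing in $i$, and $[k]$ uniquely minimizes $f$ among the $k$-sets for every $2\le k\le n-2$. Lemma 1 converts $f$ into the required coverage utility. ∎
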